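# On the number of nontrivial eigenvalues in matrix exponential discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** Matrix exponential discriminant analysis replaces a pair $(A,B)$ of scatter matrices by the pencil $(\exp(A),\exp(B))$. Only eigenvalues different from one distinguish the two exponentials, and we ask how few such eigenvalues there can be. Let $A,B$ be real symmetric, let $p=\operatorname{rank}(A-B)$, and let $s$ be the number of eigenvalues of $A$ left after cancelling those shared with $B$. First, we prove that at least $\lfloor 2s/(p+1)\rfloor$ eigenvalues of the pencil differ from one. For all $1\le p\le s$, this number is attained by a positive definite pair with $\operatorname{rank}(A-B)\le p$. Second, we count the eigenvalues on each side of one when $A-B$ is positive semidefinite. If $p=1$, exactly $\lceil s/2\rceil$ lie above one and $\lfloor s/2\rfloor$ lie below. For any $p\ge1$, if both spectra lie in an interval of length one, each side contains at least $\lfloor s/(30p)\rfloor$. For the total and within-class scatter matrices of generic undersampled data with classes of equal size, under a common normalization, the number of eigenvalues above one therefore grows at least linearly with the class size.

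**Keywords** Dimensionality reduction · Matrix exponential · Low-rank update · Inertia · Hermite–Padé interpolation

**Mathematics Subject Classification** 15A16 · 15A18 · 65F15

## 1 Introduction

Many dimensionality reduction methods compute dominant eigenvectors of a pencil $(A,B)=(XFX^T,XHX^T)$. Here $X\in\mathbb R^{d\times n}$ is the data matrix and $F,H$ are positive semidefinite. When $d\gg n$, both scatter matrices are singular. Exponential Discriminant Analysis (EDA) [15] and its generalizations [13] avoid this difficulty by solving

$$\exp(A)\mathbf v=\lambda\exp(B)\mathbf v. \tag{1.1}$$

Shi, Luo and Wu [12] reduced (1.1) to a problem of order $n$ and analyzed its stability. Their reduction discards $d-n$ eigenvalues equal to one. For EDA with independent samples, Wu et al. [14] had shown that at least $d-n+1$ eigenvalues equal one.

We call an eigenvalue *nontrivial* if it differs from one. The results above bound the number of nontrivial eigenvalues from above. For a classical pencil with $B$ positive definite, this number is exactly $\operatorname{rank}(A-B)$. Linear Discriminant Analysis (LDA) with $K$ classes, written with the total and within-class scatter matrices, thus yields at most $K-1$ features. This suggests the following question.

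*If $A-B$ has low rank, how few nontrivial eigenvalues can the exponential pencil have, and how many of them must exceed one?*

To the best of our knowledge, this question has not been studied. Beckermann, Kressner and Schweitzer [2] approximate $f(A)-f(B)$ by matrices of low rank, which gives no lower bound on its exact rank. For the square root and a semidefinite update, Ansari [1, Corollary 4.6] shows that the rank equals the dimension of the Krylov space generated by the update. The square root is operator monotone, whereas the exponential is not, and we will see that this formula fails for the exponential. The closest work on signs is that of Bhatia, Friedland and Jain [3]; see also [5]. They determine the inertia of the Loewner matrices of $t^r$, which describe infinitesimal updates of rank one. We consider finite updates of arbitrary rank.

Our first contribution is an exact answer to the first half of the question. Let $p=\operatorname{rank}(A-B)$, let $m$ be the number of nontrivial eigenvalues of (1.1), and let $s$ be as in the abstract. We prove that

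$$(p+1)(m+1)>2s. \tag{1.2}$$

Conversely, every triple of positive integers satisfying (1.2) is realized, with $p$ and $m$ as upper bounds for the two ranks.

Our second contribution concerns $A\succeq B$. We determine the number of eigenvalues on each side of one when $p=1$. For general $p$ and spectra in an interval of fixed length, we give a lower bound of order $s/p$ for each side. The constant in this last bound is not claimed to be optimal.

Several known ideas enter the proofs. The algebraic curve in Sect. 3 is modeled on Livšic's discriminant curve for commuting nonselfadjoint operators [8]. Counting zeros and then deforming is the method of [3]. The construction in Sect. 4 combines Hermite–Padé interpolation [9] with a symmetric determinantal representation in the spirit of [6], and its degeneration was suggested by the floor decompositions of [4].

Section 2 contains preliminaries. We prove (1.2) in Sect. 3 and its sharpness in Sect. 4. Section 5 treats the two sides of one, Sect. 6 applies the results to discriminant analysis, and Sect. 7 concludes.

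Throughout, $A^T$ and $A^H$ denote the transpose and conjugate transpose, $\|\cdot\|$ the 2-norm, $\|\cdot\|_F$ the Frobenius norm, and $\mathbf 1$ the vector of all ones. We write $z-A$ for $zI-A$, and $A\succeq B$ if $A-B$ is positive semidefinite. The multiplicity of $\lambda$ as an eigenvalue of $A$ is $\mu_A(\lambda)$. A smooth map is a *submersion* at a point if its derivative there is onto.

## 2 Preliminaries

### 2.1 Eigenvalue counts for the exponential pencil

Let $A,B\in\mathbb R^{d\times d}$ be symmetric. Denote by $m_+$ and $m_-$ the numbers of eigenvalues of (1.1) above and below one. By Sylvester's law of inertia, they are the numbers of positive and negative eigenvalues of $\exp(A)-\exp(B)$. We put

$$p=\operatorname{rank}(A-B),\qquad m=m_++m_-,\qquad s=\tfrac12\sum_\lambda|\mu_A(\lambda)-\mu_B(\lambda)|.$$

The number $m_+$ matters for the reduction in [12]. If $d>n$, every choice of $r$ dominant eigenvectors of (1.1) lies in the span of the data if and only if $r\le m_+$.

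Suppose that $A-B=UU^T$, and let $\mathcal K=\operatorname{span}\{U,AU,A^2U,\dots\}$. This space is invariant under both matrices, it is also the Krylov space of $(B,U)$, and $A=B$ on its orthogonal complement. Restricting to $\mathcal K$ therefore preserves $p$, $s$ and $m_\pm$, and

$$\dim\mathcal K\ge s. \tag{2.1}$$

**Remark 2.1** In (1.2), $s$ cannot be replaced by the Krylov dimension. Let $d\ge2$, let $B$ be diagonal with distinct entries, and let $v$ be a unit vector with no zero entry. Put $A=(I-2vv^T)B(I-2vv^T)$. The range of $A-B$ generates all of $\mathbb R^d$, but $p,m\le2$.

### 2.2 Zeros of exponential polynomials

We need the following classical consequence of Rolle's theorem.

**Lemma 2.1** [10, Part V, Problem 75] *Let $\tau>0$, and let $Q_0,\dots,Q_p$ be real polynomials, not all zero, with $\deg Q_j<n_j$. Then $\sum_jQ_j(z)e^{j\tau z}$ has at most $\sum_jn_j-1$ real zeros, counted with multiplicity.*

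## 3 A lower bound on the number of nontrivial eigenvalues

In this section, we show that the unshared eigenvalues of $A$ and $B$, paired with their exponentials, lie on an algebraic curve of low degree. Lemma 2.1 then limits their number.

### 3.1 Two orthogonal subspaces

To cover different normalizations, let $W_A=\phi(A)$ and $W_B=\psi(B)$ for real functions $\phi,\psi$. Write

$$A-B=UJU^T,\qquad W_A-W_B=V\Sigma V^T,$$

where $J$ and $\Sigma$ are symmetric and nonsingular, of orders $p$ and $m$. For the moment, $m$ stands for $\operatorname{rank}(W_A-W_B)$.

On $\mathcal W=\mathbb R^m\times\mathbb R^m\times\mathbb R^p\times\mathbb R^p$, consider the nondegenerate skew-symmetric form

$$\omega\big((y',\hat y',g',\hat g'),(y,\hat y,g,\hat g)\big)=y'^T\Sigma\hat y-\hat y'^T\Sigma y-g'^TJ\hat g+\hat g'^TJg.$$

In this section, $\perp$ refers to $\omega$. Define

$$\mathcal L_A=\{(V^Tx,V^TAx,U^Tx,U^TW_Ax):x\in\mathbb R^d\},$$

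and define $\mathcal L_B$ in the same way with $B,W_B$. The identity

$$(W_A-W_B)A-B(W_A-W_B)=(A-B)W_A-W_B(A-B)$$

says that $\mathcal L_A\subset\mathcal L_B^\perp$.

For $(z,w)\in\mathbb R^2$, let $\iota_{z,w}(y,g)=(y,zy,g,wg)$, and let $\ell(z,w)$ be the range of $\iota_{z,w}$. Then $\ell(z,w)^\perp=\ell(z,w)$, and

$$\iota_{z,w}(y,g)\in\mathcal L_B^\perp\iff(z-B)V\Sigma y=(w-W_B)UJg. \tag{3.1}$$

The same equivalence holds with $A$ in place of $B$.

Let $\delta_A$ and $\delta_B$ be the minima over $(z,w)$ of $\dim(\mathcal L_A\cap\ell(z,w))$ and $\dim(\mathcal L_B\cap\ell(z,w))$. Call $(z,w)$ *generic* if both minima are attained there and $z$ is not an eigenvalue of $A$ or $B$. The nongeneric points form a proper algebraic subset of $\mathbb R^2$.

**Lemma 3.1** *If $(z,w)$ is generic and $\iota_{z,w}(y,g)\in\mathcal L_A$, then*

$$g^TJg=(UJg)^T(z-B)^{-1}(UJg). \tag{3.2}$$

*Proof* Put $x=(z-B)^{-1}UJg$. By (3.1), $(w-W_B)x=V\Sigma y$. For $g'=g-U^Tx$ and $y'=y-V^Tx$, we obtain

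$$UJg'=(z-A)x,\qquad V\Sigma y'=(w-W_A)x.$$

Hence $\iota_{z,w}(y',g')\in\mathcal L_A^\perp$.

The space $\mathcal L_A^\perp\cap\ell=(\mathcal L_A+\ell)^\perp$ has constant dimension near a generic point, so it varies continuously there. As $w''\to w$, we can thus choose $\iota_{z,w''}(y'',g'')\in\mathcal L_A^\perp$ with $g''\to g'$. Pairing with $\iota_{z,w}(y,g)$ gives $(w''-w)g''^TJg=0$. In the limit $g'^TJg=0$, which is (3.2). □

**Lemma 3.2** *For every eigenvalue $\lambda$ of $A$,*

$$\dim\big(\mathcal L_A\cap\ell(\lambda,\phi(\lambda))\big)\ge\delta_A+\mu_A(\lambda)-\mu_B(\lambda).$$

*The same holds with $(A,\phi)$ and $(B,\psi)$ interchanged.*

*Proof* Choose a line $(z,w)=(\lambda+t,\phi(\lambda)+ct)$ on which all but finitely many points are generic. On this line, the condition $\iota_{z,w}(y,g)\in\mathcal L_A$ is a linear system with polynomial coefficients in $t$. By the Smith normal form, it has $\delta_A$ polynomial solutions that are linearly independent for every $t$. Let $\mathcal G$ be the span of their values at $t=0$, and put

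$$\mathcal X=\{x\in\ker(\lambda-A):(V^Tx,U^Tx)\in\mathcal G\}.$$

For every $x\in\ker(\lambda-A)$, the vector $(V^Tx,U^Tx)$ solves the system at $t=0$. The dimension in the lemma is therefore at least $\delta_A+\mu_A(\lambda)-\dim\mathcal X$. It remains to show that $\dim\mathcal X\le\mu_B(\lambda)$.

For $x\in\mathcal X$, take the constant linear combination of the polynomial solutions whose value at zero is $(V^Tx,U^Tx)$. Its second component is $g=U^Tx+th(t)$, where the polynomial $h$ depends linearly on $x$. With $b=UJh$, we have

$$UJg=(z-B)x-t(x-b),\qquad g^TJg=x^T(\lambda-B)x+2t\,x^Tb+t^2h^TJh.$$

Substituting into (3.2) and dividing by $t$ gives, for small $t\neq0$,

$$\|x\|^2+t\,h^TJh=t\,(x-b)^T(\lambda+t-B)^{-1}(x-b).$$

Let $\Pi$ be the orthogonal projector onto $\ker(\lambda-B)$. As $t\to0$, we get $\|x\|=\|\Pi(x-b(0))\|$. So the linear map $x\mapsto\Pi(x-b(0))$ is injective on $\mathcal X$, as required.

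Interchanging $A$ and $B$ only changes the signs of $J$, $\Sigma$ and $\omega$. □

### 3.2 The rank inequality

**Theorem 3.1** *For all real symmetric $A$ and $B$ of the same order,*

$$m=\operatorname{rank}\big(\exp(A)-\exp(B)\big)\ge\Big\lfloor\frac{2s}{p+1}\Big\rfloor,\quad\text{or equivalently,}\quad(p+1)(m+1)>2s. \tag{3.3}$$

*Moreover, for all $\alpha,\beta>0$, with $p$ and $s$ still those of $(A,B)$,*

$$\operatorname{rank}\big(\exp(A/\alpha)-\exp(B/\beta)\big)\ge\Big\lfloor\frac{s}{p+1}\Big\rfloor. \tag{3.4}$$

*Proof* Fix a generic point $(z_0,w_0)$ and write $\ell_0=\ell(z_0,w_0)$. Choose a complement $\mathcal C$ of $\mathcal L_A+(\mathcal L_B^\perp\cap\ell_0)$ in $\mathcal L_B^\perp$, and put $\mathcal L=\mathcal L_A\oplus\mathcal C$. Then

$$\mathcal L_A\subset\mathcal L,\qquad\mathcal L_B\subset\mathcal L^\perp,\qquad\mathcal L\cap\ell_0=\mathcal L_A\cap\ell_0,\qquad\mathcal L^\perp\cap\ell_0=\mathcal L_B\cap\ell_0.$$

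The last equality follows from $\mathcal L+\ell_0=\mathcal L_B^\perp+\ell_0$.

Let $\mathcal P(z,w)$ be the matrix of $\iota_{z,w}$ followed by the quotient map $\mathcal W\to\mathcal W/\mathcal L$. Its first $m$ columns are affine in $z$, and its last $p$ columns are affine in $w$. Its nullity is $\dim(\mathcal L\cap\ell(z,w))$, and the codimension of its range is $\dim(\mathcal L^\perp\cap\ell(z,w))$. At $(z_0,w_0)$, these numbers are $\delta_A$ and $\delta_B$.

Let $r$ be the rank of $\mathcal P(z_0,w_0)$, and let $P(z,w)$ be a minor of order $r$ that is nonzero at this point. Then $\deg_zP\le m$ and $\deg_wP\le p$.

Suppose that $k=\mu_A(\lambda)-\mu_B(\lambda)>0$. By Lemma 3.2, $\mathcal P(\lambda,\phi(\lambda))$ has rank at most $r-k$. Hence $P$ vanishes to order at least $k$ at $(\lambda,\phi(\lambda))$. If $k<0$, the same argument applied to the codimension of the range shows that $P$ vanishes to order at least $|k|$ at $(\lambda,\psi(\lambda))$.

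For $\phi=\psi=\exp$, the function $P(z,e^z)$ thus has at least $2s$ real zeros, counted with multiplicity. Lemma 2.1 gives $2s\le(p+1)(m+1)-1$. For $\phi(z)=e^{z/\alpha}$ and $\psi(z)=e^{z/\beta}$, the function $P(z,e^{z/\alpha})$ has at least $s$ real zeros, and (3.4) follows. □

**Remark 3.1** Inequality (3.4) covers the separate Frobenius normalization of the two scatter matrices used in the algorithms of [12].

## 4 Sharpness analysis of the lower bound

In this section, $p,m,s$ are prescribed positive integers with

$$2s\le N:=(p+1)(m+1)-1.$$

We construct a curve of degree $m$ in $z$ and $p$ in $w$ that is tangent to $w=e^{\tau z}$ at $s$ points, where $\tau$ is large. Each tangency is then split into an eigenvalue of $A$ and an eigenvalue of $B$. The construction has four steps.

**(1) First, we construct the curve.**

Put $a_i=2^i$ and $z_k=a_{\lceil k/2\rceil}$ for $1\le k\le N$. Define

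$$R_j(z)=\prod_{k=1}^m\big(z-z_{j(m+1)+k}\big)\quad(0\le j\le p),\qquad\sigma_j=z_{j(m+1)}\quad(1\le j\le p).$$

Then $\sigma_1<\dots<\sigma_p$, and all zeros of $R_{j-1}$ lie strictly to the left of those of $R_j$.

Let $f(z)$ be the determinant of order $N+1$ whose columns are indexed by the functions $z^ie^{l\tau z}$, $0\le i\le m$, $0\le l\le p$. Row $k\le N$ contains their values at $z_k$ if $k$ is odd, and their derivatives at $z_k$ if $k$ is even. The last row contains their values at $z$. Thus $f$ vanishes at $z_1,\dots,z_N$, with multiplicity. We claim that $f(z)=P(z,e^{\tau z})$, where, as $\tau\to\infty$,

$$P(z,w)=\sum_{j=0}^pc_jP_j(z)w^j,\qquad P_j\to R_j,\qquad\frac1\tau\log\Big|\frac{c_{j-1}}{c_j}\Big|\to\sigma_j, \tag{4.1}$$

and each $P_j$ is monic of degree $m$.

To see this, apply Laplace expansion along the $p+1$ groups of columns. The coefficient of $e^{j\tau z}$ is a sum over assignments $k\mapsto l(k)$ of the first $N$ rows to groups, with $m$ rows in group $j$ and $m+1$ in each other group. Each term is a polynomial in $(\tau,z)$ times $\exp(\tau\sum_kl(k)z_k)$.

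Let $\theta_j$ be the maximum of $\sum_kl(k)z_k$. It is attained by the nondecreasing assignment. The only other maximizers exchange the two rows of one or more nodes that this assignment splits between adjacent groups.

Write $v(a)=(1,a,\dots,a^m)$. Apart from exponential factors, the two choices at a node split between groups $l$ and $l+1$ combine to

$$v\otimes\big((l+1)\tau v+v'\big)-\big(l\tau v+v'\big)\otimes v=\tau\,v\otimes v+O(1).$$

At a double node that is not split, a row operation removes the term $l\tau v$. The leading term is therefore $e^{\tau\theta_j}$ times a power of $\tau$ times a product of confluent Vandermonde determinants. The determinant for group $j$ is a nonzero multiple of $R_j(z)$, and the others are nonzero constants. Since $\theta_{j-1}-\theta_j=\sigma_j$, we obtain (4.1).

We need two further properties of $P$ for large $\tau$. By (4.1), the ratios $|c_{j-1}/c_j|$ are exponentially separated. Hence $\sum_jc_jw^j$ has real roots $t_j=-(1+o(1))c_{j-1}/c_j$, and $|t_j/t_{j+1}|\to0$. To find their signs, write $\partial=d/dz$ and apply to $f$ the operator

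$$(\partial-(j-1)\tau)^m(\partial-j\tau)^m\prod_{l\ne j-1,j}(\partial-l\tau)^{m+1}.$$

It has order $N-1$, so the result has a real zero by Rolle's theorem. The result is a nonzero multiple of

$$(-1)^mc_{j-1}e^{(j-1)\tau z}\prod_{l\ne j-1,j}(j-1-l)^{m+1}+c_je^{j\tau z}\prod_{l\ne j-1,j}(j-l)^{m+1}.$$

The two products have the same sign. Thus $(-1)^mc_{j-1}c_j<0$, and

$$\operatorname{sign}t_j=(-1)^m. \tag{4.2}$$

The second property is

$$\partial_wP(a_i,e^{\tau a_i})\ne0,\qquad1\le i\le s. \tag{4.3}$$

Indeed, $a=a_i$ is a zero of exactly one $R_j$. As $f(a)=0$, the value of $w\,\partial_wP$ at $(a,e^{\tau a})$ is $\sum_l(l-j)c_lP_l(a)e^{l\tau a}$. We have $\sigma_l<a$ for $l<j$ and $\sigma_l>a$ for $l>j+1$. By (4.1), the terms $l=j\pm1$ dominate all the others. If both are present, their ratio has exponential rate $2a-\sigma_j-\sigma_{j+1}$. This rate is nonzero because the sum of two distinct powers of two is not a power of two. A single term therefore dominates, which proves (4.3).

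**(2) Second, we realize $R_0,\dots,R_p$ by a chain of rank-one updates.**

Expand $1/R_p(z)=\sum_{k\ge0}\nu_kz^{-k-1}$, and put $\Sigma=[\nu_{i+j}]_{i,j=0}^{m-1}$ and $S_p=[\nu_{i+j+1}]_{i,j=0}^{m-1}$. The matrix $\Sigma$ is anti-triangular with unit anti-diagonal. It therefore has $\lceil m/2\rceil$ positive and $\lfloor m/2\rfloor$ negative eigenvalues.

Write $\chi(S)=\det(z-\Sigma^{-1}S)$. The matrix $\Sigma^{-1}S_p$ is the companion matrix of $R_p$. Hence $\chi(S_p)=R_p$, and the first column $u$ of $\Sigma$ satisfies $u^T(z\Sigma-S_p)^{-1}u=1/R_p$.

We proceed downwards from $j=p$. Suppose that $\chi(S_j)=R_j$, and that $u^T(z\Sigma-S_j)^{-1}u$ is the strictly proper part of $h/R_j$. Here $u$ is a real vector and $h$ is a real polynomial with constant sign $-\eta_j\in\{\pm1\}$ on the zeros of $R_j$.

The polynomial $R_{j-1}$ is positive on those zeros. Hermite interpolation of a square root thus gives a real polynomial $q$ with $-\eta_jq^2h\equiv R_{j-1}\pmod{R_j}$. Put

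$$u_j=q(S_j\Sigma^{-1})u,\qquad S_{j-1}=S_j+\eta_ju_ju_j^T.$$

Then $u_j^T(z\Sigma-S_j)^{-1}u_j$ is the strictly proper part of $q^2h/R_j$, that is,

$$u_j^T(z\Sigma-S_j)^{-1}u_j=\eta_j(1-R_{j-1}/R_j). \tag{4.4}$$

The rank-one update formulas give

$$\chi(S_{j-1})=R_{j-1},\qquad u_j^T(z\Sigma-S_{j-1})^{-1}u_j=\eta_j(R_j/R_{j-1}-1).$$

So the induction continues with $u=u_j$ and $h=\eta_jR_j$, and

$$\eta_p=-1,\qquad\eta_{j-1}=(-1)^{m+1}\eta_j. \tag{4.5}$$

Now let the symmetric matrix $S$ and the vectors $u_j$ vary, and consider the map

$$\Phi(S,u_1,\dots,u_p)=\Big(\chi\Big(S+\sum_{j>l}\eta_ju_ju_j^T\Big)\Big)_{l=0}^p$$

into tuples of monic polynomials of degree $m$. It is a submersion at the point just constructed, where $S=S_p$. Indeed, $R_{j-1}$ and $R_j$ are coprime. By (4.4), as $v$ ranges over $\mathbb R^m$, the functions $v^T(z\Sigma-S_j)^{-1}u_j$ give all strictly proper fractions with denominator $R_j$. The variations $\delta S=vu_p^T+u_pv^T$ therefore move component $p$ arbitrarily. The variations $\delta u_j=v$ move component $j-1$ arbitrarily and fix components $j,\dots,p$.

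**(3) Third, we write $P$ as a symmetric determinant.**

Put $J=\operatorname{diag}(\eta_j\operatorname{sign}t_j)$. By (4.2) and (4.5), $J=I$ when $m$ is odd. For $T=(S,C,D)$ with $S,D$ symmetric and $C\in\mathbb R^{m\times p}$, and for $Z\in\mathbb R^{p\times m}$, define

$$M_{T,Z}(z,w)=\begin{bmatrix}z\Sigma-S&-C\\Z-C^T&D-wJ\end{bmatrix}.$$

Take $D=J\operatorname{diag}(t_j)$ and $C=[\,|t_1|^{1/2}u_1,\dots,|t_p|^{1/2}u_p\,]$. For $Z=0$, the Schur complement of the lower right block is

$$z\Sigma-S-\sum_j\eta_j\frac{t_j}{t_j-w}u_ju_j^T.$$

Its determinant is affine in each of the factors $t_j/(t_j-w)$. Hence

$$\frac{\det M_{T,0}}{\det J\det\Sigma}=\sum_{\mathcal I\subset\{1,\dots,p\}}(-w)^{|\mathcal I|}\Big(\prod_{j\notin\mathcal I}t_j\Big)\,\chi\Big(S+\sum_{j\notin\mathcal I}\eta_ju_ju_j^T\Big). \tag{4.6}$$

The coefficient of $z^m$ is $\prod_j(t_j-w)$, which is proportional to $\sum_lc_lw^l$.

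Normalize the coefficient of each $w^l$ in (4.6) to be monic in $z$. Since $|t_j/t_{j+1}|\to0$, the set $\mathcal I=\{1,\dots,l\}$ dominates in this coefficient. The resulting polynomial map of $(S,u_1,\dots,u_p)$ therefore converges coefficientwise to $\Phi$. By (4.1) and the implicit function theorem, for large $\tau$ it takes the value $(P_0,\dots,P_p)$ at a point where it is a submersion.

Fix such a $\tau$, and call the corresponding parameter $T_0$. Then $\det M_{T_0,0}$ is a nonzero multiple of $P$.

The distinct numbers $t_j$ can also be varied. Consequently, the derivative of $T\mapsto\det M_{T,0}$ at $T_0$ maps onto the space of polynomials with $\deg_z\le m$, $\deg_w\le p$ and no term $z^mw^p$. This space has dimension $N$. By Lemma 2.1, no nonzero member of it has $N$ zeros on $w=e^{\tau z}$, so Hermite interpolation at $z_1,\dots,z_N$ is solvable in it. With $f_{T,Z}(z)=\det M_{T,Z}(z,e^{\tau z})$, it follows that

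$$(T,Z)\mapsto\Big(Z,\ \big(f_{T,Z}(a_i)\big)_{i=1}^s,\ \big(f'_{T,Z}(a_i)\big)_{i=1}^s\Big) \tag{4.7}$$

vanishes at $(T_0,0)$ and is a submersion there.

**(4) Finally, we construct the two matrices.**

Let $\mathcal M$ be the manifold near $(T_0,0)$ defined by $f_{T,Z}(a_i)=0$ for $1\le i\le s$. By (4.3), each $M_{T,Z}(a_i,e^{\tau a_i})$ has nullity one on $\mathcal M$. Choose null vectors $v_i=(y_i^T,g_i^T)^T$ depending smoothly on $(T,Z)$.

When $Z=0$, the matrix is symmetric and its adjugate is $\gamma_iv_iv_i^T$ with $\gamma_i\ne0$. Differentiating the determinant gives

$$f'_{T,0}(a_i)=\gamma_i\big(y_i^T\Sigma y_i-\tau e^{\tau a_i}g_i^TJg_i\big),\qquad g_i^TJg_i\ne0, \tag{4.8}$$

where the second relation follows from (4.3).

Let $U$ and $V$ have rows $g_i^T$ and $y_i^T$, and define

$$A=\operatorname{diag}(a_1,\dots,a_s),\qquad B=A-\varepsilon UJU^T,\qquad W=\exp(\tau A)-\varepsilon V\Sigma V^T.$$

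The null vector equations read

$$AV\Sigma=VS+UC^T,\qquad\exp(\tau A)UJ=UD+V(Z^T-C).$$

Substituting them, we find

$$BW-WB=-\varepsilon(UYV^T-VY^TU^T),\qquad Y=Z-\varepsilon JU^TV\Sigma. \tag{4.9}$$

Consider on $\mathcal M$ the equations

$$Y=0,\qquad\varepsilon^{-1}\big(\exp(\tau B)-W\big)_{ii}=0\quad(1\le i\le s).$$

Their left sides extend smoothly to $\varepsilon=0$, where they become $Z$ and $y_i^T\Sigma y_i-\tau e^{\tau a_i}g_i^TJg_i$. By (4.7) and (4.8), these vanish at $(T_0,0)$ and define a submersion there. So the equations have a solution depending smoothly on small $\varepsilon$.

For this solution, $\exp(\tau B)-W$ has zero diagonal, and it commutes with $B$ by (4.9). Since $B$ has simple eigenvalues, the difference equals $q(B)$ for a polynomial $q$ of degree less than $s$. The linear map sending $q$ to the diagonal of $q(B)$ is injective for $B=A$, hence also for small $\varepsilon$. Thus $W=\exp(\tau B)$.

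The eigenvalues of $B$ are $a_i-\varepsilon g_i^TJg_i+O(\varepsilon^2)$. By (4.8), none of them is an eigenvalue of $A$ for small $\varepsilon>0$. Replacing $(A,B)$ by $(\tau A,\tau B)$, we obtain the following theorem.

**Theorem 4.1** *Let $p,m,s$ be positive integers with $(p+1)(m+1)>2s$. There are real symmetric positive definite matrices $A,B$ of order $s$, with disjoint spectra and $\operatorname{rank}(A-B)\le p$, such that $\exp(A)-\exp(B)$ has at most $\lceil m/2\rceil$ positive and at most $\lfloor m/2\rfloor$ negative eigenvalues. If $m$ is odd, they can be chosen with $A\succeq B$.*

**Remark 4.1** Let $1\le p\le s$. By Theorems 3.1 and 4.1, among symmetric pairs with $s$ unshared eigenvalues and $\operatorname{rank}(A-B)\le p$, the least number of nontrivial eigenvalues is exactly $\lfloor2s/(p+1)\rfloor$. Requiring $A\succeq B$ leaves this minimum unchanged when it is odd, and raises it by at most one otherwise. The extremal pairs constructed here have large norm, and we do not claim sharpness under a prescribed norm bound.

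## 5 Eigenvalues on the two sides of one

In this section, we assume that $A-B=UU^T$ with $U\in\mathbb R^{d\times p}$ and $p\ge1$. By Sect. 2.1, we may also assume that $\mathcal K=\mathbb R^d$.

### 5.1 Updates of rank one

**Theorem 5.1** *If $A-B$ is positive semidefinite of rank one, then $m_+=\lceil s/2\rceil$ and $m_-=\lfloor s/2\rfloor$.*

*Proof* After an orthogonal similarity, $B=\operatorname{diag}(b_1,\dots,b_d)$ with $b_1<\dots<b_d$, and $A=B+uu^T$ with all $u_i>0$. The two spectra interlace strictly, so $s=d$. By Theorem 3.1, $\exp(A)-\exp(B)$ is nonsingular for all such $(b,u)$. These parameters form a convex set, so the inertia depends only on $s$. It can be read off from Theorem 4.1 with $p=1$ and $m=s$. For even $s$, interchange the two matrices in that theorem if necessary. □

### 5.2 Updates of arbitrary rank

Suppose that both spectra lie in an interval of length $\rho$, where $\rho$ is a positive integer. A common shift does not change $m_\pm$, so we assume that $-\rho I\preceq B\preceq A\preceq0$. Then $\|U\|^2\le\rho$.

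Let $k=\lfloor s/(30\rho p)\rfloor$, and suppose that $k\ge1$. Fix a sign $\pm$, and put

$$\xi_j=2\pi(\rho k+j)\pm\pi/2,\qquad1\le j\le k.$$

Then $e^{\mathrm i\xi_j}=\pm\mathrm i$ and $2\pi\rho k\le\xi_j\le4.5\pi\rho k$. We will find vectors that behave like eigenvectors of $A$ with eigenvalues $\mathrm i\xi_j$, and show that they span a definite subspace. The argument has three steps.

**(1) First, we evaluate the quadratic form on exponential sums.**

Duhamel's formula, applied twice, gives $x^H(\exp(A)-\exp(B))x=\mathcal Q(f_x)$. Here $f_x(t)=U^Te^{tA}x$ and

$$\mathcal Q(f)=\int_0^1f(1-t)^Hf(t)\,dt-\iint_{\substack{t,t'\ge0\\t+t'\le1}}f(t')^HU^Te^{(1-t-t')B}Uf(t)\,dt\,dt'. \tag{5.1}$$

Let $g_1,\dots,g_k\in\mathbb C^p$ be any unit vectors, let $c\in\mathbb C^k$, and take $f(t)=\sum_jc_je^{\mathrm i\xi_jt}g_j$. Let $G=[1/(\xi_j+\xi_l)]$, a positive definite Cauchy matrix. The first integral in (5.1) equals $\pm2\gamma$, where

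$$\gamma=\sum_{j,l}\bar c_jc_lG_{jl}\,g_j^Hg_l\ge\lambda_{\min}(G)\|c\|^2.$$

Expand the second integral in an orthonormal eigenbasis of $B$. An eigenpair $(b,v)$ contributes $y^HH_by$, where $y_j=c_jv^TUg_j$. By the Hermite–Genocchi formula [7], $(H_b)_{jl}$ is the divided difference of $\exp$ at $-\mathrm i\xi_j,\mathrm i\xi_l,b$. With $\Lambda=\operatorname{diag}(1/(\mathrm i\xi_j-b))$, a direct calculation gives

$$H_b=\pm(G\Lambda+\Lambda^HG)+e^b\Lambda^H\mathbf 1\mathbf 1^T\Lambda,\qquad G\Lambda-\Lambda^HG=-\mathrm i\Lambda^H\mathbf 1\mathbf 1^T\Lambda.$$

Write $G^{1/2}\Lambda G^{-1/2}=N_1-\mathrm iN_2$ with $N_1,N_2$ Hermitian. The second identity shows that $N_2\succeq0$, so

$$\|N_2\|_F\le\operatorname{tr}N_2\le\sum_j\xi_j^{-1}\le\frac1{2\pi\rho}.$$

Since $|b|\le\xi_j$, we also have $\|N_1\|_F^2-\|N_2\|_F^2=\operatorname{Re}\operatorname{tr}\Lambda^2\le0$. Therefore

$$\|G^{-1/2}H_bG^{-1/2}\|=\|\pm2N_1+2e^bN_2\|\le\frac2{\pi\rho}<\frac1\rho.$$

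Summing over the eigenpairs and using $U^TU\preceq\rho I$, we see that the second integral has modulus at most $\gamma$. Hence $\pm\mathcal Q(f)\ge\gamma$.

Cauchy's determinant formula gives

$$(G^{-1})_{jj}=2\xi_j\prod_{l\ne j}\Big(\frac{\xi_l+\xi_j}{\xi_l-\xi_j}\Big)^2.$$

Here $\xi_l+\xi_j\le8\pi\rho k$, and

$$\prod_{l\ne j}|\xi_l-\xi_j|=(2\pi)^{k-1}(j-1)!\,(k-j)!\ge\pi^{k-1}(k-1)!\ge(\pi k/e)^{k-1}.$$

As $\lambda_{\min}(G)\ge1/\operatorname{tr}G^{-1}$, we arrive at

$$\pm\mathcal Q(f)\ge\frac{\|c\|^2}{9\pi\rho k^2(8e\rho)^{2k-2}}. \tag{5.2}$$

**(2) Second, we approximate each exponential by a function $f_x$.**

Fix $j$, and put $\alpha=60\rho k$, $\hat A=A/\alpha$ and $\zeta=\mathrm i\xi_j/\alpha$. The matrix $\Gamma=\sum_{l\ge0}\hat A^lUU^T\hat A^l$ is positive definite because $\mathcal K=\mathbb R^d$. Put $Y=(I-\zeta\hat A)^{-1}U$. Completing the square gives

$$\min_{x\in\mathbb C^d}\sum_{l\ge0}\|U^T\hat A^lx-\zeta^lg\|^2=\frac{g^H\Omega g}{1-|\zeta|^2},\qquad\Omega=I_p-(1-|\zeta|^2)Y^H\Gamma^{-1}Y\succeq0.$$

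From $\Gamma-\hat A\Gamma\hat A=UU^T$, we obtain

$$(I-\zeta\hat A)\big(\Gamma-(1-|\zeta|^2)YY^H\big)(I-\bar\zeta\hat A)=(\hat A-\bar\zeta I)\Gamma(\hat A-\zeta I).$$

Let $\hat a_1,\dots,\hat a_d$ be the eigenvalues of $\hat A$. Taking determinants yields the classical formula associated with a Blaschke–Potapov product [11]:

$$\det\Omega=\prod_{i=1}^d\frac{|\hat a_i-\zeta|^2}{|1-\zeta\hat a_i|^2}\le\beta^{2d},\qquad\beta=0.237.$$

The inequality holds because the denominators are at least one and $\sqrt{1+(4.5\pi)^2}/60<\beta$.

Let $g_j$ be a unit eigenvector for the smallest eigenvalue of $\Omega$. By (2.1), this eigenvalue is at most $\beta^{2d/p}\le\beta^\alpha$. The corresponding minimizer $x$ satisfies

$$\|U^TA^lx-(\mathrm i\xi_j)^lg_j\|\le\frac{\alpha^l\beta^{\alpha/2}}{\sqrt{1-\beta^2}}\qquad(l\ge0).$$

Sum the Taylor series for $|t|\le1/2$, and put $x_j=e^{\mathrm i\xi_j/2}e^{-A/2}x$. We get

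$$\max_{0\le t\le1}\|f_{x_j}(t)-e^{\mathrm i\xi_jt}g_j\|\le\frac{(e\beta)^{30\rho k}}{\sqrt{1-\beta^2}}\le\delta:=e^{-13\rho k}. \tag{5.3}$$

**(3) Finally, we compare the two estimates.**

Let $c\neq0$ and $x=\sum_jc_jx_j$, and form $f$ with the vectors $g_j$ from step (2). On $[0,1]$, we have $\|f\|\le\sqrt k\|c\|$ and $\|f_x-f\|\le\delta\sqrt k\|c\|$. By (5.1),

$$|\mathcal Q(f_x)-\mathcal Q(f)|\le(1+\rho/2)(2\delta+\delta^2)k\|c\|^2\le5\rho k\delta\|c\|^2.$$

The ratio of this error bound to the right side of (5.2) is

$$\frac{45\pi}{64e^2}\,k^3(8e\rho)^{2k}e^{-13\rho k}\le e^{2k+7\rho k-13\rho k}<1.$$

Hence $\pm x^H(\exp(A)-\exp(B))x>0$ for every $c\ne0$. So the vectors $x_j$ span a definite subspace of dimension $k$. Both signs are allowed, and we have proved the following theorem.

**Theorem 5.2** *Let $A,B$ be real symmetric, with $A-B$ positive semidefinite of rank $p\ge1$. If both spectra lie in an interval of length $\rho$, where $\rho$ is a positive integer, then*

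$$\min\{m_+,m_-\}\ge\Big\lfloor\frac{s}{30\rho p}\Big\rfloor.$$

**Remark 5.1** Theorem 4.1 with $m=2\lfloor s/(p+1)\rfloor+1$ gives pairs with $A\succeq B$, $\operatorname{rank}(A-B)\le p$ and $m_+\le\lfloor s/(p+1)\rfloor+1$. No bound valid at all scales can therefore exceed the order $s/p$. These pairs have large $\rho$, so they do not show that Theorem 5.2 is sharp for fixed $\rho$.

## 6 Application to discriminant analysis

Let the columns of $X$ be $n=KL$ linearly independent samples, with $L\ge2$ samples in each of $K\ge2$ classes. The between-class, within-class and total scatter matrices $S_B$, $S_W$ and $S_T=S_B+S_W$ have ranks $K-1$, $n-K$ and $n-1$.

In LDA, the pencils $(S_B,S_W)$ and $(S_T,S_W)$ have the same eigenvectors. Their exponential versions behave differently. The pencil $(\exp(S_B),\exp(S_W))$ has exactly $K-1$ eigenvalues above one, because $\exp(S_B)-I$ and $\exp(S_W)-I$ are positive semidefinite and their ranges intersect trivially. For the other pencil, we have the following result.

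**Corollary 6.1** *Under the above assumptions, suppose that $S_T$ and $S_W$ have no common nonzero eigenvalue. This holds for almost every $X$. Then:*

1. *The pencil $(\exp(S_T),\exp(S_W))$ has at least $2L-1$ nontrivial eigenvalues.*
2. *If $K=2$, it has exactly $L$ eigenvalues above one and $L-1$ below one.*
3. *If both matrices are first divided by $\|S_T\|_F$, at least $\lfloor L/30\rfloor$ eigenvalues lie on each side of one.*

*Proof* Here $p=K-1$ and $s=KL-1$. The three statements follow from Theorems 3.1, 5.1 and 5.2, the last with $\rho=1$.

It remains to prove the assertion about almost every $X$. We have $S_T=XFX^T$ and $S_W=XHX^T$, where $F$ and $H$ are orthogonal projectors with nested ranges [12, Remark 2.1]. The nonzero eigenvalues of $S_T$ and $S_W$ are those of the compressions of $X^TX$ to these ranges. The resultant of the two characteristic polynomials is a polynomial in $X$.

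To see that it is not identically zero, use an orthonormal basis adapted to the ranges. Let $X^TX$ be the direct sum of an unreduced positive definite tridiagonal matrix of order $n-K+1$ and a large multiple of the identity. By strict interlacing, the two compressions then have disjoint spectra. □

**Remark 6.1** For fixed $K$ and large $L$, the commonly normalized pencil thus has many more than $K-1$ eigenvalues above one. These are counts in exact arithmetic. In view of the approximation results in [2], many of the eigenvalues may be very close to one.

## 7 Conclusion

The ranks of $A-B$ and $\exp(A)-\exp(B)$ cannot both be small unless the two spectra share all but a few eigenvalues. Our first result is that the exact trade-off is $(p+1)(m+1)>2s$. It determines the least possible number of nontrivial eigenvalues of the exponential pencil.

Our second result concerns semidefinite updates. For rank one, the nontrivial eigenvalues split as evenly as possible between the two sides of one. For rank $p$ and spectra in an interval of length one, each side contains at least $\lfloor s/(30p)\rfloor$ of them. We have not determined the exact minimum of $m_+$ for $p\ge2$, nor whether the dependence on $\rho$ in Theorem 5.2 can be removed.

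## References

1. Ansari, K.: Maximal-rank squeezing from rank-one quenches: an exact spectral-reachability theorem for Gaussian bosonic systems. arXiv:2608.21434 (2026)
2. Beckermann, B., Kressner, D., Schweitzer, M.: Low-rank updates of matrix functions. SIAM J. Matrix Anal. Appl. **39**, 539–565 (2018)
3. Bhatia, R., Friedland, S., Jain, T.: Inertia of Loewner matrices. Indiana Univ. Math. J. **65**, 1251–1261 (2016)
4. Brugallé, E., Mikhalkin, G.: Floor decompositions of tropical curves: the planar case. In: Proceedings of the Gökova Geometry-Topology Conference 2008, pp. 64–90 (2009)
5. Dinh, T.H., Le, C.T., Ho, M.T.: From Powers–Størmer to Löwner inertia: weighted trace functionals and orthogonal perturbations. arXiv:2611.23814 (2026)
6. Helton, J.W., Vinnikov, V.: Linear matrix inequality representation of sets. Commun. Pure Appl. Math. **60**, 654–674 (2007)
7. Higham, N.J.: Functions of Matrices: Theory and Computation. SIAM, Philadelphia (2008)
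8. Livšic, M.S., Kravitsky, N., Markus, A.S., Vinnikov, V.: Theory of Commuting Nonselfadjoint Operators. Kluwer, Dordrecht (1995)
9. Mahler, K.: Perfect systems. Compos. Math. **19**, 95–166 (1968)
10. Pólya, G., Szegő, G.: Problems and Theorems in Analysis II. Springer, Berlin (1976)
11. Potapov, V.P.: The multiplicative structure of J-contractive matrix functions. Am. Math. Soc. Transl. (2) **15**, 131–243 (1960)
12. Shi, W., Luo, Y., Wu, G.: On general matrix exponential discriminant analysis methods for high dimensionality reduction. Calcolo **57**, 18 (2020)
13. Wang, S., Yan, S., Yang, J., et al.: A general exponential framework for dimensionality reduction. IEEE Trans. Image Process. **23**, 920–930 (2014)
14. Wu, G., Feng, T., Zhang, L., Yang, M.: Inexact Krylov subspace algorithms for large matrix exponential eigenproblem from dimensionality reduction. arXiv:1512.06500 (2015)
15. Zhang, T., Fang, B., Tang, Y., Shang, Z., Xu, B.: Generalized discriminant analysis: a matrix exponential approach. IEEE Trans. Syst. Man Cybern. Part B Cybern. **40**, 186–197 (2010)
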